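\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\ii}{\boldsymbol{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\vfi}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\pa}{\partial}
\newcommand{\La}{\Lambda}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}

\title[Critical sets of random sums of eigenfunctions]{Critical sets of random sums of eigenfunctions: increments, curvature and boundary terms}
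\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Critical points, Kac--Rice formula, spectral function, Weyl law, spherical harmonics, random matrices}

\begin{abstract}
Let $\mu_N$ be the expected number of critical points of a standard Gaussian combination of the first $N$ Laplace eigenfunctions of a smooth, closed, connected Riemann manifold of dimension $m$. Nicolaescu showed that $\mu_N\sim K_mN$. With no further hypothesis we prove that $\mu_N-\mu_{N-1}=K_m+O(N^{-1/m})$ and $\mu_N=K_mN+O(N^{1-2/m})$. The last error is optimal. If the periodic geodesics have measure zero, the next term is a negative multiple of the total scalar curvature. We also treat each Morse index, and products of closed manifolds with independent cutoffs in the factors. For polynomials on products of round spheres we get an exact formula, which corrects a growth exponent in the literature. On compact manifolds of dimension $m\geq2$ with smooth boundary and Dirichlet or Neumann conditions, we prove a two-term law with no hypothesis on the billiard flow.
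\end{abstract}

\maketitle
\tableofcontents

\section*{Introduction}

Let $(M,g)$ be a smooth, closed, connected Riemann manifold of dimension $m$. The $L^2$ inner product puts a standard Gaussian measure on every finite dimensional subspace $V\subset C^\infty(M)$, and we write $\mu(V)$ for the expected number of critical points of a function in $V$. The basic example is the span $V_N$ of the first $N$ members of an orthonormal eigenbasis $\vfi_1,\vfi_2,\dotsc$ of the Laplacian, with eigenvalues $\la_1^2\leq\la_2^2\leq\cdots$.

In \cite{N1} Nicolaescu expressed $\mu(V)$ as an integral of Chern--Lashof type. He deduced that
\[
\mu(V_N)\sim K_mN
\]
when $M$ is a round sphere and $V_N$ consists of the polynomials of degree $\leq\nu$, and he studied tori and products of two spheres by the same method. In \cite{N2} he extended this law, with the same constant $K_m>0$, to all closed manifolds. Canzani and Hanin \cite{CH2} obtained leading asymptotics for narrow frequency windows under a geometric hypothesis.

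The proof in \cite{N2} rests on H\"ormander's estimate of the spectral function. If one keeps track of the remainder in that estimate, which is sharp on the sphere, one gets $\mu(V_N)=K_mN+O(N^{1-1/m})$. We know of nothing better for general $M$. In the holomorphic setting Douglas, Shiffman and Zelditch \cite{DSZ} found a complete expansion with curvature coefficients, but they start from a complete expansion of the Szeg\H{o} kernel. The spectral function has no such expansion in general.

We show that $\mu(V_N)$ is much more regular than the spectral function. First, the law $\mu(V_N)\sim K_mN$ holds \emph{one eigenfunction at a time}. By Theorem \ref{th: delete}, for every closed $M$ and every eigenbasis,
\begin{equation*}
\mu(V_N)-\mu(V_{N-1})=K_m+O(N^{-1/m}).
\tag{$\boldsymbol A$}\label{tag: A}
\end{equation*}
Thus each new eigenfunction adds asymptotically the same number of critical points, however it concentrates, and $\mu(V_N)$ is eventually strictly increasing. The theorem also shows that the added points are distributed according to $\vfi_N^2$, in the sense of distributions, and it gives the effect of deleting any one of $\vfi_1,\dotsc,\vfi_N$.

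Second, the errors in (\ref{tag: A}) cancel to leading order when they are summed. In Theorem \ref{th: main} we prove, again for every closed $M$ and every eigenbasis, that
\begin{equation*}
\mu(V_N)=K_mN+O(N^{1-2/m}).
\tag{$\boldsymbol B$}\label{tag: B}
\end{equation*}
On a surface the error is bounded. Round spheres show that the exponent is optimal in every dimension. It is essential here to compare with $N$. If $N$ is replaced by its Weyl approximation, then the whole Weyl remainder reappears, multiplied by $K_m$.

Third, we identify the next term when $M$ is \emph{aperiodic}, that is, when the periodic orbits of the geodesic flow have Liouville measure zero. Let $\fs$ be the mean value of the scalar curvature, and let $\La$ be the frequency that Weyl's law assigns to $N$. By Corollary \ref{cor: curv},
\begin{equation*}
\mu(V_N)=K_mN\Bigl(1-\kappa_m\frac{\fs}{\La^2}+o(\La^{-2})\Bigr),
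\tag{$\boldsymbol C$}\label{tag: C}
\end{equation*}
where $\kappa_m>0$ is given by an explicit Gaussian matrix integral. On an aperiodic surface this reads
\[
\mu(V_N)=\frac{4}{3\sqrt3}\,N+\Bigl(1-\frac{26}{9\sqrt3}\Bigr)\chi(M)+o(1).
\]
The round sphere shows that aperiodicity cannot be dropped.

We prove these results for each Morse index, although the sign of $\kappa_m$ is established only for the total count and for saddles on surfaces. We also prove them on products $M_1\times\cdots\times M_k$ of closed manifolds. For $V=V_{N_1}(M_1)\otimes\cdots\otimes V_{N_k}(M_k)$ and $m_i=\dim M_i$, the estimate (\ref{tag: B}) becomes
\begin{equation*}
\mu(V)=K_{m_1,\dotsc,m_k}\dim V\,\Bigl(1+O\Bigl(\sum_iN_i^{-2/m_i}\Bigr)\Bigr).
\tag{$\boldsymbol D$}\label{tag: D}
\end{equation*}
The $N_i$ may tend to infinity at unrelated rates. For polynomials on products of round spheres, Theorem \ref{th: sph} gives an exact formula. Theorem 4.4 of \cite{N1} asserts that on a product of two spheres of dimension at least $2$, with degrees growing at different polynomial rates, $\mu(V)$ grows like a power of $\dim V$ smaller than $1$. By (\ref{tag: D}) the power is $1$. We locate the slip in Remark \ref{rem: slip}.

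Finally, let $M$ be compact with smooth boundary, $m\geq2$, and impose the Dirichlet or the Neumann condition. In Theorem \ref{th: bdry} we show that the expected number of interior critical points satisfies
\begin{equation*}
\mu(V_N)=K_mN+b\,\vol(\pa M)\,\La^{m-1}+o(\La^{m-1}),
\tag{$\boldsymbol E$}\label{tag: E}
\end{equation*}
where $b$ depends only on $m$ and on the boundary condition. The two-term Weyl law for eigenvalues requires a hypothesis on periodic billiard trajectories \cite{Iv}, but (\ref{tag: E}) does not. Boundary corrections for the nodal length of random waves go back to Berry \cite{Be}, whose half-space model we adapt. For rigorous results on the square and the hemisphere see \cite{CKW,CMW}.

The proofs have two steps. The Kac--Rice density is a smooth, rotation invariant function of the covariance of the $2$-jet. When we average over the frame bundle, the local Weyl remainder therefore enters only quadratically, and the main term depends only on $\sum\la_j^2$, $\sum\la_j^4$ and a Ricci term. Next, these sums are regular when they are viewed as functions of $N$, because the eigenvalue remainder then enters only through its square and its primitive. A comparison of a Gaussian field with an isotropic one of the same average frequency appears in the work of Stecconi and Todino on nodal volumes \cite{ST}, with an error that is linear in the anisotropy.

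We do not compute the second term on closed manifolds that are neither aperiodic nor round spheres. We do not prove (\ref{tag: A}) in the presence of a boundary, and we obtain $b$ only as an integral.

\section*{Notations}

\begin{enumerate}
\item Manifolds are smooth and connected, and they are closed except in Section \ref{s: bdry}. We write $\omega_n$ for the volume of the unit ball in $\bR^n$, and we set $c_n:=\omega_n/(2\pi)^n$ and $\ii:=\sqrt{-1}$.

\item The Laplacian $\Delta$ is nonnegative, and $\Delta\vfi_j=\la_j^2\vfi_j$ with $\vfi_j$ real. On an $n$-dimensional manifold $M$, the number $\La=\La(N)$ is defined by
\[
N=c_n\vol(M)\La^n,
\]
and $\fs$ is the integral of the scalar curvature divided by $\vol(M)$.

\item We fix a nonempty set $I$ of Morse indices. From now on $\mu(V)$ is the expected number of critical points with index in $I$. The \emph{total count} is the case $I=\{0,\dotsc,m\}$. For a symmetric matrix $H$ we set $\one_I(H)=1$ if its index is in $I$, and $\one_I(H)=0$ otherwise.

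\item We set $J_n:=\bR\oplus\bR^n\oplus\Sym_n$, with elements $w=(w_0,w_1,w_2)$, where $\Sym_n$ is the space of symmetric $n\times n$ matrices. If $z$ is an orthonormal frame at $x$ and $\la>0$, then
\[
j_\la f(z):=\bigl(f(x),\la^{-1}\nabla f(x),\la^{-2}\nabla^2f(x)\bigr)\in J_n,
\]
the components being taken in the frame $z$. Brackets $\langle-\rangle$ denote the average over the full orthonormal frame bundle.

\item Unless we say otherwise, the constants in $O(-)$ depend only on the Riemann manifolds and on $I$.
\end{enumerate}

\section{An abstract averaging result}

A Euclidean space $V$ of smooth functions on $M$ is \emph{ample} if $f\mapsto\nabla f(x)$ maps it onto $T_xM$ for every $x$. In that case almost every $f\in V$ is a Morse function. The Kac--Rice formula (\cite[\S1]{N1}, \cite[Ch.~6]{AW}) states that the expected sum of a function $\psi$ over the critical points with index in $I$ is $\int\psi\rho_V$, where
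\[
\rho_V(x)=F(\Sigma):=\bigl(\det2\pi\Sigma'\bigr)^{-1/2}\,\bE\bigl(\,|\det\nabla^2f(x)|\,\one_I(\nabla^2f(x))\bigm|\nabla f(x)=0\,\bigr).
\]
Here $\Sigma$ is the covariance of $(\nabla f(x),\nabla^2f(x))$ and $\Sigma'$ is that of $\nabla f(x)$. The function $F$ is continuous where $\Sigma'$ is invertible. Where $\Sigma$ is invertible, $F(\Sigma)$ is the integral of $|\det H|\one_I(H)$ against the Gaussian density at $(0,H)$, so $F$ is smooth and positive there. Multiplying $f$ by a nonzero constant does not change $F$, and dilating one variable of $f$ by $R$ multiplies $F$ by $R$.

Let $M=M_1\times\cdots\times M_k$, with $m_i=\dim M_i$ and $m=\sum m_i$. Let $V=V_1\otimes\cdots\otimes V_k$, where for the moment $V_i$ is spanned by any $N_i$ orthonormal eigenfunctions $\vfi$ of $M_i$. Put $\La_i=\La(N_i)$, and define a function on the frame bundle of $M_i$ by
\[
C_i(z):=\frac{\vol(M_i)}{N_i}\sum_\vfi\bigl(j_{\La_i}\vfi(z)\bigr)^{\otimes2}.
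\]
Each first or second derivative of $f_1(x_1)\cdots f_k(x_k)$ is a product of one component of each $2$-jet. After the variable $x_i$ is rescaled by $\La_i$, the covariance of the gradient and Hessian of $f\in V$ is therefore a multiple of a fixed submatrix $\Sigma(C_1,\dotsc,C_k)$ of $C_1\otimes\cdots\otimes C_k$. With
\[
\Phi(C_1,\dotsc,C_k):=\frac{F\bigl(\Sigma(C_1,\dotsc,C_k)\bigr)}{c_{m_1}\cdots c_{m_k}},
\]
we obtain
\begin{equation}
\rho_V(x)=\frac{\dim V}{\vol(M)}\,\Phi\bigl(C_1(z_1),\dotsc,C_k(z_k)\bigr).
\label{eq: rho}
\end{equation}
The function $\Phi$ is $O(m_i)$-invariant and homogeneous of degree $0$ in each variable $C_i$.

The flat model in dimension $n$ is as follows. Let $w_\xi:=(1,\ii\xi,-\xi\otimes\xi)$, let $\Gamma(r)$ be the mean of $w_\xi\otimes\bar w_\xi$ over the sphere $|\xi|=r$ in $\bR^n$, and let
\[
C^0:=n\int_0^1\Gamma(r)r^{n-1}dr .
\]
Write $C_i^0$ for this covariance when $n=m_i$. Then $\Sigma(C_1^0,\dotsc,C_k^0)$ comes from the stationary field whose spectral measure is uniform on a product of unit balls. It is invertible, since no nonzero polynomial vanishes on an open set. Hence $\Phi$ is smooth near $(C_1^0,\dotsc,C_k^0)$, and
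\[
K:=\Phi(C_1^0,\dotsc,C_k^0)>0.
\]

For $p,q\in\bR^k$ we consider a centered Gaussian matrix $X\in\Sym_m$, divided into blocks of sizes $m_1,\dotsc,m_k$.
\begin{itemize}
\item The entries above the diagonal blocks are independent standard normal variables.
\item The diagonal blocks are $y_i\one+Z_i$, where $\bE y_i^2=p_i$ and $\bE y_iy_j=1$ for $i\neq j$.
\item $Z_i$ is traceless, its law is $O(m_i)$-invariant, and $\bE\tr Z_i^2=m_i(m_i-1)q_i$.
\end{itemize}
The off-diagonal entries, the vector $y$ and the matrices $Z_i$ are independent. We set
\[
G(p,q):=\bE\bigl(|\det X|\one_I(X)\bigr).
\]
This function is smooth and positive where all $p_i>1$ and $q_i>0$. It does not depend on $q_i$ if $m_i=1$.

Finally, let $A_{1,i}$, $A_{2,i}$ and $B_i$ be the means of $\la^2$, $\la^4$ and $\int_{M_i}\Ric(\nabla\vfi,\nabla\vfi)$ over the $N_i$ eigenfunctions spanning $V_i$, where $\Delta\vfi=\la^2\vfi$. Define
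\begin{equation}
p_i:=\frac{A_{2,i}}{A_{1,i}^2},\qquad q_i:=p_i-\frac{m_i}{m_i-1}\,\frac{B_i}{A_{1,i}^2},
\label{eq: pq}
\end{equation}
with $q_i:=p_i$ if $m_i=1$, and
\begin{equation}
\bar\mu(V):=\vol(M)\prod_{i=1}^k\Bigl(\frac{A_{1,i}}{2\pi m_i}\Bigr)^{m_i/2}G(p,q).
\label{eq: mubar}
\end{equation}

\begin{theorem}\label{th: av}
\textup{(a)} If $V$ is ample and every $C_i$ is a constant function, then $\mu(V)=\bar\mu(V)$.

\textup{(b)} There is $\delta>0$, depending only on $m_1,\dotsc,m_k$, such that if $|C_i-C_i^0|\leq\delta$ everywhere for all $i$, then $V$ is ample and
\[
\mu(V)=\bar\mu(V)+O\Bigl(\dim V\sum_i\bigl\langle|C_i-C_i^0|^2\bigr\rangle\Bigr).
\]
\end{theorem}

\begin{proof}
Put $\bar C_i=\langle C_i\rangle$. By (\ref{eq: rho}), $\mu(V)/\dim V$ is the average of $\Phi(C_1,\dotsc,C_k)$ over the product of the frame bundles. In case (b), choose $\delta$ so that $\Phi$ is smooth on the product of the closed $\delta$-balls, and expand $\Phi$ at $(\bar C_1,\dotsc,\bar C_k)$. The linear term has average zero. The rest is controlled by $\langle|C_i-\bar C_i|^2\rangle\leq\langle|C_i-C_i^0|^2\rangle$. In both cases it remains to show that $\bar\mu(V)=\dim V\cdot\Phi(\bar C_1,\dotsc,\bar C_k)$.

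As a representation of $O(n)$, the space $J_n$ is the sum of two trivial lines, of $\bR^n$, and of the traceless matrices. The last two are inequivalent and absolutely irreducible (or zero). So the invariant quadratic forms on $J_n$ are spanned by
\begin{equation}
w_0^2,\quad|w_1|^2,\quad|w_2|^2,\quad(\tr w_2)^2,\quad w_0\tr w_2,
\label{eq: five}
\end{equation}
and the invariant covariance $\bar C_i$ is determined by the expectations of these forms. If $\Delta\vfi=\la^2\vfi$, then $\tr\nabla^2\vfi=-\la^2\vfi$, and the Leibniz rule and Bochner's formula give
\begin{equation}
\begin{split}
|\nabla\vfi|^2&=\la^2\vfi^2-\tfrac12\Delta(\vfi^2),\\
|\nabla^2\vfi|^2&=\la^4\vfi^2-\tfrac12\Delta\bigl(\la^2\vfi^2+|\nabla\vfi|^2\bigr)-\Ric(\nabla\vfi,\nabla\vfi).
\end{split}
\label{eq: boch}
\end{equation}
Integrating, we find that the five expectations are
\[
1,\quad\frac{A_{1,i}}{\La_i^2},\quad\frac{A_{2,i}-B_i}{\La_i^4},\quad\frac{A_{2,i}}{\La_i^4},\quad-\frac{A_{1,i}}{\La_i^2}.
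\]
Put $a_i=A_{1,i}/(m_i\La_i^2)$. Under $\bar C_i$ the vector $w_1$ has covariance $a_i\one$ and is uncorrelated with $(w_0,w_2)$, while $\bE(w_0w_2)=-a_i\one$.

It follows that under $\Sigma(\bar C_1,\dotsc,\bar C_k)$ the gradient has covariance $D^2$, where $D=\bigoplus_ia_i^{1/2}\one_{m_i}$, and is independent of the Hessian $H$. The entries above the diagonal blocks of $H$ are independent of each other and of those blocks, and they have variance $a_ia_j$ in the block $(i,j)$. Two distinct diagonal blocks have cross-covariance $a_ia_j\one\otimes\one$. Comparing with (\ref{eq: pq}), we see that $D^{-1}HD^{-1}$ has the law of $X$. Thus $F=\prod_i(a_i/2\pi)^{m_i/2}G(p,q)$, which is the required identity.
\end{proof}

For $C^0$ the five expectations are $1,\frac n{n+2},\frac n{n+4},\frac n{n+4},-\frac n{n+2}$, and the same computation gives
\begin{equation}
K=G(p^0,p^0)\prod_{i=1}^k\frac1{\omega_{m_i}}\Bigl(\frac{2\pi}{m_i+2}\Bigr)^{m_i/2},\qquad p_i^0:=\frac{(m_i+2)^2}{m_i(m_i+4)}>1.
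\label{eq: K}
\end{equation}

We will also need the linearization of $\Phi$ pointwise. Let $L_i$ be the differential of $\Phi$ in the $i$-th variable at $(C_1^0,\dotsc,C_k^0)$, and set $P_i(r):=L_i(\Gamma(r))/K$.

\begin{lemma}\label{lem: lin}
The function $P_i$ is an even polynomial of degree at most $4$, and
\[
P_i(1)=1,\qquad\int_0^1P_i(r)r^{m_i-1}dr=0.
\]
If $k=1$, then $P_1(r)=\frac12\bigl((m+4)r^4-(m+2)r^2\bigr)$. There are constants $\alpha_1,\alpha_2$ such that, for any $\La>0$ and any solution of $\Delta\vfi=\la^2\vfi$ on an $m_i$-dimensional manifold,
\[
L_i\bigl((j_\La\vfi)^{\otimes2}\bigr)=KP_i(\la/\La)\,\vfi^2-\La^{-2}\Delta U_\vfi-\alpha_2\La^{-4}\Ric(\nabla\vfi,\nabla\vfi),
\]
where $2U_\vfi=(\alpha_1+\alpha_2\la^2\La^{-2})\vfi^2+\alpha_2\La^{-2}|\nabla\vfi|^2$.
\end{lemma}

\begin{proof}
The quadratic form $L_i(w\otimes w)$ is invariant, so it is a combination of the forms (\ref{eq: five}), with coefficients $\alpha_0,\dotsc,\alpha_4$. Hence $KP_i(r)=\alpha_0+(\alpha_1-\alpha_4)r^2+(\alpha_2+\alpha_3)r^4$, and the last assertion follows from (\ref{eq: boch}).

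Homogeneity gives $L_i(C_i^0)=0$, which is the integral identity. If we replace $C_i^0$ by $m_i\int_0^R\Gamma(r)r^{m_i-1}dr$, then up to a constant factor we dilate $m_i$ variables of the model field by $R$. So $\Phi$ takes the value $R^{m_i}K$. Differentiating at $R=1$ we get $P_i(1)=1$. If $k=1$, then $\Phi$ does not involve $w_0$, so $P_1(0)=0$. These three conditions determine $P_1$.
\end{proof}

\section{Sums over the first $N$ eigenfunctions}

In this section $M$ is a single closed manifold of dimension $m$ and $V=V_N$. We write $C$, $A_l$, $B$ for the objects defined above, and $c=c_m$. We use three known results.

The first is the local Weyl law with derivatives \cite{Ho,Xu}; see \cite[Eqs.~(4), (5)]{CH1}. Uniformly in the frame $z$ and in $\la\geq1$,
\begin{equation}
\sum_{\la_j\leq\la}\bigl(j_\la\vfi_j(z)\bigr)^{\otimes2}=c\la^m\bigl(C^0+O(\la^{-1})\bigr).
\label{eq: weyl}
\end{equation}
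The error improves to $o(\la^{-1})$ at every \emph{non-self-focal} point $x$, that is, whenever the directions of the geodesic loops based at $x$ have measure zero in $S_x^*M$ \cite[Thm.~2]{CH1}; see also \cite{Sa,SV}. The main term in \cite{CH1} is $\la^m$ times a smooth function of $\la^2\operatorname{dist}(x,y)^2$. In normal coordinates $\operatorname{dist}(x,y)^2-|x-y|^2$ vanishes to fourth order at the center, so this main term yields $c\la^m(C^0+O(\la^{-2}))$. On a circle (\ref{eq: weyl}) is elementary.

The second is \cite[Prop.~2.1]{DG}. If $\vartheta$ is a Schwartz function whose Fourier transform equals $1$ near $0$ and is supported in a sufficiently small interval, then, uniformly in $x$ as $\la\to\infty$,
\begin{equation}
\sum_j\vartheta(\la-\la_j)\vfi_j(x)^2=mc\la^{m-1}+a_1(x)\la^{m-2}+a_2(x)\la^{m-3}+O(\la^{m-4}),
\label{eq: dg}
\end{equation}
with smooth $a_1,a_2$. The third is the heat kernel expansion \cite{MS}: uniformly in $x$ as $t\to0$,
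\begin{equation}
\sum_je^{-t\la_j^2}\vfi_j(x)^2=(4\pi t)^{-m/2}\Bigl(1+\frac t6\operatorname{Scal}(x)+O(t^2)\Bigr).
\label{eq: heat}
\end{equation}

\begin{lemma}\label{lem: local}
We have $\la_N=\La+O(1)$ and $C=C^0+O(\La^{-1})$. Moreover $|j_\La\vfi_j|^2=O(\La^{m-1})$ uniformly in $j\leq N$. If $M$ is aperiodic, then $\la_N=\La+o(1)$ and $\langle|C-C^0|^2\rangle=o(\La^{-2})$.
\end{lemma}

\begin{proof}
Taking limits from the left, we see that (\ref{eq: weyl}) and its improved version also hold for the sum over $\la_j<\la$. The difference of the two sums gives $|j_{\la_j}\vfi_j|^2=O(\la_j^{m-1})$ for $\la_j\geq1$. For $\la=\la_N$, the sum over $j\leq N$ lies between the two sums in the order of quadratic forms, so it satisfies the same estimates.

Integrating the $w_0^2$ component over $M$ we get $\la_N=\La+O(1)$. Replacing $\la_N$ by $\La$ in the normalization causes a relative error $O(|\la_N-\La|/\La)$. This proves the general assertions. If $M$ is aperiodic, then almost every point is non-self-focal by Lemma \ref{lem: loops}. Bounded convergence gives first $\la_N-\La\to0$ and then $\La^2\langle|C-C^0|^2\rangle\to0$.
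\end{proof}

Set $R_x(s):=\sum_{\la_j\leq s}\vfi_j(x)^2-cs^m$ for $s\geq0$ and $R_x(s):=0$ for $s<0$. Let $S_x(\la):=\int_0^\la R_x(s)ds$, and let $R$ and $S$ be the integrals of $R_x$ and $S_x$ over $M$. The next lemma belongs to the classical theory of Riesz means \cite{Ho2}. We derive it in the form that we need.

\begin{lemma}\label{lem: riesz}
Uniformly in $x$ and $\la\geq1$, we have $S_x(\la)=O(\la^{m-1})$. If $M$ is aperiodic, then
\[
S(\la)=c\vol(M)\frac{m\fs}{12(m-1)}\la^{m-1}+o(\la^{m-1}).
\]
\end{lemma}

\begin{proof}
A circle is not aperiodic, and on it $R_x$ is periodic with mean zero. So let $m\geq2$. Convolution with $\vartheta$ preserves polynomials, and therefore (\ref{eq: dg}) gives $(\vartheta*S_x)''=a_1\la^{m-2}+a_2\la^{m-3}+O(\la^{m-4})$. Integrating twice we obtain
\[
(\vartheta*S_x)(\la)=b_0\la^m+b_1\la^{m-1}\log\la+b_2\la^{m-1}+O(\la^{m-2}\log\la),
\]
where $b_0,b_1,b_2$ are bounded functions of $x$. Since $S_x'=R_x=O((1+|s|)^{m-1})$, we have $S_x-\vartheta*S_x=O(\la^{m-1})$. In the aperiodic case $R=o(s^{m-1})$, as in the previous proof, so $S-\vartheta*S=o(\la^{m-1})$.

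Two integrations by parts and (\ref{eq: heat}) give
\[
\int_0^\infty S_x(s)\,\pa_s^2e^{-ts^2}ds=c\,\Gamma\Bigl(\frac m2+1\Bigr)\frac{\operatorname{Scal}(x)}6\,t^{1-m/2}+O(t^{2-m/2}),
\]
where $\Gamma$ is here Euler's function. On the left, a term $s^a$ with $a>0$ contributes $a\Gamma(\frac{a+1}2)t^{(1-a)/2}$, and $s^a\log s$ contributes asymptotically $\frac12\log(1/t)$ times as much. Terms $O(s^{m-1})$ and $o(s^{m-1})$ contribute $O(t^{1-m/2})$ and $o(t^{1-m/2})$. Hence $b_0=b_1=0$, which is the first claim. In the aperiodic case we integrate over $M$ and compare the coefficients of $t^{1-m/2}$. We find $(m-1)\int_Mb_2=c\vol(M)m\fs/12$.
\end{proof}

\begin{lemma}\label{lem: mom}
Define $e_l=e_l(N)$, $l=1,2$, by $A_l=\frac m{m+2l}\La^{2l}\bigl(1+e_l\La^{-2}\bigr)$. Then $e_l=O(1)$, and $B=\frac{\fs}{m+2}\La^2+O(\La)$. If $M$ is aperiodic, then $e_l(N)$ converges to
\begin{equation}
\bar e_l:=-\frac{l(m+2l)}{6(m+2l-2)}\,\fs.
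\label{eq: el}
\end{equation}
\end{lemma}

\begin{proof}
The estimate for $B$ follows from Lemma \ref{lem: local}, because the gradient block of $C^0$ is $\frac1{m+2}\one$. The number of $\la_j\leq s$ is $N(s/\La)^m+R(s)$. With $\la=\la_N$ we get
\[
NA_l=N\la^{2l}-\sum_{\la_j\leq\la}(\la^{2l}-\la_j^{2l})=Nh(\la)-2l\int_0^\la s^{2l-1}R(s)ds,
\]
where $h(\la)=\la^{2l}-\frac{2l}{m+2l}\la^{m+2l}\La^{-m}$. The point is that $h'(\La)=0$. Thus
\[
h(\la)=\frac m{m+2l}\La^{2l}+O\bigl(\La^{2l-2}(\la-\La)^2\bigr).
\]
The integral equals $\la^{2l-1}S(\la)-(2l-1)\int_0^\la s^{2l-2}S(s)ds$, which is $O(\La^{m+2l-2})$ by Lemma \ref{lem: riesz}. So $e_l=O(1)$. In the aperiodic case $\la-\La\to0$, and the integral is $N\La^{2l-2}\bigl(\frac{m\fs}{12(m+2l-2)}+o(1)\bigr)$. This gives (\ref{eq: el}).
\end{proof}

\section{Random functions on products of closed manifolds}

We now take
\[
V=V_{N_1}(M_1)\otimes\cdots\otimes V_{N_k}(M_k),\qquad\La_*:=\min_i\La_i,
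\]
with arbitrary eigenbases, and we assume that $\La_*$ is sufficiently large. The case $k=1$ is that of a single closed manifold.

\begin{theorem}\label{th: delete}
Let $\vfi_j$, $j\leq N_i$, be one of the eigenfunctions spanning the $i$-th factor, with eigenvalue $\la_j^2$. Let $V'\subset V$ be obtained by deleting $\vfi_j$ from that factor, and let $\tilde\vfi$ be the function $x\mapsto\vfi_j(x_i)$, normalized in $L^2(M)$. Then $V$ and $V'$ are ample, and for every $\psi\in C^\infty(M)$,
\[
\int_M\psi\,(\rho_V-\rho_{V'})=(\dim V-\dim V')\Bigl(KP_i\Bigl(\frac{\la_j}{\La_i}\Bigr)\int_M\psi\,\tilde\vfi^{\,2}+O\Bigl(\frac{\|\psi\|_{C^2}}{\La_*}\Bigr)\Bigr).
\]
In particular, if $j=N_i$, then $\mu(V)-\mu(V')=(\dim V-\dim V')\bigl(K+O(\La_*^{-1})\bigr)$.
\end{theorem}

\begin{proof}
We use for $V'$ the same scales and normalizing constants as for $V$. Then $\rho_{V'}$ is given by the right side of (\ref{eq: rho}), with $C_i$ replaced by
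\[
C_i-\frac{\vol(M_i)}{N_i}\,w\otimes w,\qquad w:=j_{\La_i}\vfi_j .
\]
By Lemma \ref{lem: local}, all the covariances involved are within $O(\La_*^{-1})$ of the flat ones. So both spaces are ample. Also, the differential of $\Phi$ in the $i$-th variable is $L_i+O(\La_*^{-1})$ on the segment that joins the two arguments. Hence
\[
\rho_V-\rho_{V'}=\frac{\dim V}{N_i}\,\frac{\vol(M_i)}{\vol(M)}\Bigl(L_i(w\otimes w)+O\bigl(\La_*^{-1}|w|^2\bigr)\Bigr).
\]
By (\ref{eq: boch}), the integrals over $M_i$ of $|w|^2$, of $|U_{\vfi_j}|$ and of $\La_i^{-2}|\nabla\vfi_j|^2$ are bounded. We multiply by $\psi$, insert Lemma \ref{lem: lin}, and move the Laplacian onto $\psi$. The last two terms in that lemma then contribute $O(\|\psi\|_{C^2}\La_i^{-2})$. This proves the formula, since $\dim V-\dim V'=\dim V/N_i$. If $j=N_i$, then $P_i(\la_j/\La_i)=P_i(1)+O(\La_i^{-1})$, and $P_i(1)=1$.
\end{proof}

\begin{remark}
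For $k=1$ the polynomial $P_1$ is negative on $0<r^2<\frac{m+2}{m+4}$. So for large $N$, deleting an eigenfunction with $\la_j/\La$ in a fixed compact part of this range \emph{increases} the expected number of critical points.
\end{remark}

To state the next result we introduce the constants
\[
\gamma_i:=\frac{\pa\log G}{\pa\log p_i}(p^0,p^0),\qquad\gamma_i':=\frac{\pa\log G}{\pa\log q_i}(p^0,p^0),
\]
which depend only on $I$ and on the dimensions.

\begin{theorem}\label{th: main}
\textup{(a)} For arbitrary closed manifolds $M_1,\dotsc,M_k$,
\[
\mu(V)=K\dim V\bigl(1+O(\La_*^{-2})\bigr),
\]
where $K$ is given by \textup{(\ref{eq: K})}.

\textup{(b)} If every $M_i$ is aperiodic, then, as $\La_*\to\infty$,
\[
\mu(V)=K\dim V\Bigl(1+\sum_{i=1}^k\frac{\beta_i}{\La_i^2}+o(\La_*^{-2})\Bigr),
\]
where, with $\bar e_{l,i}$ the constant \textup{(\ref{eq: el})} of $M_i$,
\begin{equation}
\beta_i=\frac{m_i}2\bar e_{1,i}+(\gamma_i+\gamma_i')(\bar e_{2,i}-2\bar e_{1,i})-\frac{(m_i+4)\gamma_i'\,\fs_i}{(m_i-1)(m_i+2)}.
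\label{eq: beta}
\end{equation}
\end{theorem}

\begin{proof}
By Theorem \ref{th: av}(b) and Lemma \ref{lem: local}, the quotient $(\mu(V)-\bar\mu(V))/\dim V$ is $O(\La_*^{-2})$, and it is $o(\La_*^{-2})$ in case (b). By Lemma \ref{lem: mom},
\[
\log\frac{p_i}{p_i^0}=\frac{e_{2,i}-2e_{1,i}}{\La_i^2}+O(\La_i^{-4}),\qquad
\log\frac{q_i}{p_i}=-\frac{(m_i+4)\,\fs_i}{(m_i-1)(m_i+2)\La_i^2}+O(\La_i^{-3}),
\]
except that $q_i=p_i$ when $m_i=1$. From (\ref{eq: mubar}) and (\ref{eq: K}) we get
\[
\frac{\bar\mu(V)}{K\dim V}=\frac{G(p,q)}{G(p^0,p^0)}\prod_i\bigl(1+e_{1,i}\La_i^{-2}\bigr)^{m_i/2}.
\]
Since $G$ is smooth and positive near $(p^0,p^0)$, both claims follow from Taylor's formula.
\end{proof}

\begin{corollary}\label{cor: curv}
Let $M$ be a closed aperiodic manifold of dimension $m\geq2$. Then
\[
\mu(V_N)=KN\bigl(1-\kappa_m\fs\La^{-2}+o(\La^{-2})\bigr),\qquad
\kappa_m=\frac{m^2+4m-4}{12(m+2)}+\frac{(m+4)\gamma_1'}{(m-1)(m+2)}.
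\]
For the total count $\kappa_m>0$. If $m=2$, then the expected numbers of saddles and of all critical points are, respectively,
\[
\frac2{3\sqrt3}\Bigl(N-\frac{13}6\chi(M)\Bigr)+o(1)\quad\text{and}\quad\frac4{3\sqrt3}\Bigl(N-\frac{13}6\chi(M)\Bigr)+\chi(M)+o(1).
\]
\end{corollary}

\begin{proof}
For $k=1$ the function $G$ is homogeneous of degree $m/2$, so $\gamma_1+\gamma_1'=m/2$. The first two terms of (\ref{eq: beta}) then add up to $\frac m2(\bar e_2-\bar e_1)=-\frac{m^2+4m-4}{12(m+2)}\fs$. For the total count $\gamma_1'\geq0$, by Lemma \ref{lem: goe}.

If $m=2$, then $\det X=y^2-\frac12\tr Z^2$, and $\frac12\tr Z^2$ is exponentially distributed with mean $q$. For $I=\{1\}$ this gives
\begin{equation}
G(p,q)=q\,\bE e^{-y^2/q}=q^{3/2}(q+2p)^{-1/2}.
\label{eq: G2}
\end{equation}
Hence $K=\frac2{3\sqrt3}$, $\gamma_1'=\frac43$ and $\kappa_2=\frac{13}6$. By the Gauss--Bonnet theorem, $N\fs\La^{-2}=\chi(M)$. Finally, a Morse function on $M$ has $\chi(M)$ more extrema than saddles.
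\end{proof}

\section{Random polynomials on products of spheres}

Let $\mathcal P_\nu(S^n)$ be the space of restrictions to the unit sphere $S^n$, $n\geq1$, of the polynomials of degree $\leq\nu$. It is the sum of the eigenspaces with eigenvalues $a(a+n-1)$, $0\leq a\leq\nu$, and its dimension is
\begin{equation}
N_\nu=\frac{(2\nu+n)(\nu+n-1)!}{n!\,\nu!}.
\label{eq: dim}
\end{equation}
For isotropic fields on a single sphere, exact matrix formulas were given by Cheng and Schwartzman \cite{CS}. For polynomials on a product we have the following.

\begin{theorem}\label{th: sph}
Let $V=\bigotimes_{i=1}^k\mathcal P_{\nu_i}(S^{m_i})$, with arbitrary $m_i\geq1$ and $\nu_i\geq1$, and put $t_i=\nu_i(\nu_i+m_i)$. Then
\[
\mu(V)=G(p,q)\prod_{i=1}^k\vol(S^{m_i})\Bigl(\frac{t_i}{2\pi(m_i+2)}\Bigr)^{m_i/2},
\]
where
\[
p_i=p_i^0\Bigl(1+\frac{m_i-2}{(m_i+2)t_i}\Bigr),\qquad q_i=p_i-\frac{m_i+2}{t_i}\quad(\text{$q_i=p_i$ if $m_i=1$}).
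\]
\end{theorem}

\begin{proof}
The group $O(n+1)$ preserves $\mathcal P_\nu(S^n)$ and acts transitively on frames, so each $C_i$ is constant. The space $V$ contains the linear functions on each factor, so it is ample. By Theorem \ref{th: av}(a) it suffices to compute $A_1$, $A_2$ and $B$ for $\mathcal P_\nu(S^n)$.

Since $\Ric=(n-1)g$, we have $B=(n-1)A_1$. We claim that $A_l=a_l(\nu(\nu+n))$, where
\begin{equation}
a_1(t)=\frac{nt}{n+2},\qquad a_2(t)=\frac{nt}{n+4}\Bigl(t+\frac{n-2}{n+2}\Bigr).
\label{eq: a12}
\end{equation}
This is clear for $\nu=0$. For $\nu\geq1$ put $\ell=\nu(\nu+n-1)$, $t_+=\nu(\nu+n)$ and $t_-=(\nu-1)(\nu+n-1)$. The induction step amounts to
\[
N_\nu\bigl(a_l(t_+)-\ell^{\,l}\bigr)=N_{\nu-1}\bigl(a_l(t_-)-\ell^{\,l}\bigr).
\]
For $l=1$ it follows from (\ref{eq: dim}) and the equalities
\[
a_1(t_+)-\ell=-\frac{\nu(2\nu+n-2)}{n+2},\qquad a_1(t_-)-\ell=-\frac{(\nu+n-1)(2\nu+n)}{n+2}.
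\]
The case $l=2$ reduces to $l=1$, because expanding both sides shows that
\[
(n+4)\bigl(a_2(t_\pm)-\ell^2\bigr)=\bigl(2(n+2)\ell-n^2\bigr)\bigl(a_1(t_\pm)-\ell\bigr).
\]
It remains to substitute (\ref{eq: a12}) in (\ref{eq: pq}) and (\ref{eq: mubar}).
\end{proof}

Since $G$ is smooth, the theorem yields a complete asymptotic expansion in the variables $1/t_i$. Its second term differs from the aperiodic one.

\begin{corollary}\label{cor: sph}
Theorem \ref{th: main}\textup{(b)} remains true if some of the factors are unit spheres with $V_{N_i}=\mathcal P_{\nu_i}(S^{m_i})$, provided that for these factors we subtract $l(m_i+2l)/12$ from $\bar e_{l,i}$. The last term of \textup{(\ref{eq: beta})} is omitted when $m_i=1$. In particular, for the total count on $S^m$,
\[
\mu(\mathcal P_\nu(S^m))=KN\Bigl(1-\Bigl(m(m-1)\kappa_m+\frac{m(m+6)}{24}\Bigr)\La^{-2}+o(\La^{-2})\Bigr),
\]
with $\kappa_1:=0$. Hence the error in \textup{(\ref{tag: B})} is optimal for every $m\geq1$.
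\end{corollary}

\begin{proof}
For a spherical factor $C_i=\bar C_i$, so it contributes nothing to the quadratic error in the proof of Theorem \ref{th: av}. We only need the limits of $e_1$ and $e_2$. Since $c_n\vol(S^n)=2/n!$, formula (\ref{eq: dim}) gives
\[
\La^n=\Bigl(\nu+\frac n2\Bigr)\prod_{a=1}^{n-1}(\nu+a),\qquad\La^2=\Bigl(\nu+\frac n2\Bigr)^2-\frac{(n-1)(n-2)}{12}+O(\nu^{-2}).
\]
Thus $\nu(\nu+n)=\La^2-\frac{(2n-1)(n+2)}{12}+O(\La^{-2})$. By (\ref{eq: a12}),
\[
e_1\to-\frac{(2n-1)(n+2)}{12},\qquad e_2\to-\frac{(2n-1)(n+2)}6+\frac{n-2}{n+2}.
\]
These limits equal (\ref{eq: el}), taken with $m=n$ and $\fs=n(n-1)$, minus $l(n+2l)/12$.
\end{proof}

\begin{remark}
On $S^2$, with $N=(\nu+1)^2$, Theorem \ref{th: sph} and (\ref{eq: G2}) show that the expected number of saddles is
\[
\frac2{3\sqrt3}\,\frac{(N-4)^{3/2}}{(N-2)^{1/2}}=\frac2{3\sqrt3}(N-5)+O(N^{-1}).
\]
For every aperiodic metric on $S^2$, Corollary \ref{cor: curv} gives $N-\frac{13}3$ in place of $N-5$.
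\end{remark}

\begin{remark}\label{rem: slip}
In the proof of \cite[Thm.~4.4]{N1}, for $S^{d_1-1}\times S^{d_2-1}$, the Hessian is rescaled by a diagonal matrix $S(t)$ whose nontrivial block has size $d_2-1$. Its determinant is evaluated there as if the size were $d_2$. When this is corrected, the exponent $\varpi(d_1,d_2,r)$ of that theorem becomes $1$, in agreement with (\ref{tag: D}).
\end{remark}

\section{Random functions on manifolds with boundary}\label{s: bdry}

Now $M$ is compact, of dimension $m\geq2$, with nonempty smooth boundary. The $\vfi_j$ satisfy the Dirichlet condition ($\ve=-1$) or the Neumann condition ($\ve=1$), and $\mu(V_N)$ counts the interior critical points with index in $I$. We write $c=c_m$, $\la=\la_N$, $\rho_N=\rho_{V_N}$ and $\sd=\operatorname{dist}(x,\pa M)$, and we let $\cE_N(x,x')=\sum_{j\leq N}\vfi_j(x)\vfi_j(x')$. By Weyl's law, $\la\sim\La$. The objects $K$, $\Phi$, $L=L_1$ and $P=P_1$ are those of the case $k=1$.

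The model near the boundary lives on the half-space $\bR^m_+=\{v=(v',\tau);\ \tau\geq0\}$. For $\xi=(\eta,\zeta)\in\bR^{m-1}\times\bR$ put $u_\xi(v)=e^{\ii\eta\cdot v'}(e^{\ii\zeta\tau}+\ve e^{-\ii\zeta\tau})$, and set
\[
\cE_\ve(v,\tilde v):=\frac1{2(2\pi)^m}\int_{|\xi|\leq1}u_\xi(v)\overline{u_\xi(\tilde v)}\,d\xi.
\]
Let $E_\ve(\tau)$ and $\rho_\ve(\tau)$ be the variance and the Kac--Rice density, at height $\tau>0$, of the Gaussian field with covariance $\cE_\ve$.

\begin{theorem}\label{th: bdry}
The limit
\[
b_\ve:=\lim_{T\to\infty}\int_0^T\bigl(\rho_\ve(\tau)-KE_\ve(\tau)\bigr)d\tau
\]
exists, and as $N\to\infty$,
\[
\mu(V_N)=KN+b_\ve\vol(\pa M)\La^{m-1}+o(\La^{m-1}).
\]
\end{theorem}

We need one lemma near the boundary and one away from it. For $y\in\pa M$, let $\Psi_y(v',\tau)$ be the point at distance $\tau$ along the inner normal from the boundary point with normal coordinates $v'$ centered at $y$. We use the leading term of the heat parametrix \cite{MS,Gr}. It states that for fixed $t>0$ and $v,\tilde v\in\bR^m_+$, uniformly in $y$ as $\la\to\infty$,
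\begin{equation}
\la^{-m}\sum_je^{-t\la_j^2/\la^2}\vfi_j\bigl(\Psi_y(v/\la)\bigr)\vfi_j\bigl(\Psi_y(\tilde v/\la)\bigr)\longrightarrow\frac1{2(2\pi)^m}\int_{\bR^m}e^{-t|\xi|^2}u_\xi(v)\overline{u_\xi(\tilde v)}\,d\xi.
\label{eq: hb}
\end{equation}
The right side is the heat kernel of the half-space.

\begin{lemma}\label{lem: near}
\textup{(a)} For each $a\geq0$ we have $\sum_{j\leq N}|\nabla^a\vfi_j|^2=O(\la^{m+2a})$ on $M$.

\textup{(b)} The kernels $\la^{-m}\cE_N(\Psi_y(v/\la),\Psi_y(\tilde v/\la))$ converge to $\cE_\ve$ with all derivatives on compact subsets of $\bR^m_+\times\bR^m_+$, uniformly in $y$.

\textup{(c)} Fix $T>0$. For large $N$ the space $V_N$ is ample on $\{0<\la\sd\leq T\}$, and $\rho_N=O(\la^m)$ there, with a constant depending on $T$. Moreover $\la^{-m}\rho_N(\Psi_y(0,\tau/\la))\to\rho_\ve(\tau)$ for every $\tau>0$.
\end{lemma}

\begin{proof}
(a) If $f\in V_N$, then every $\Delta^lf$ satisfies the boundary condition, so elliptic regularity gives $\|f\|_{H^{2l}}=O(\la^{2l}\|f\|_{L^2})$. The Gagliardo--Nirenberg inequality then gives $\|f\|_{C^a}=O(\la^{a+m/2}\|f\|_{L^2})$. This is the dual form of (a).

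(b) Take any sequence of points $y=y_N$, and put $x=\Psi_y(v/\la)$, $\tilde x=\Psi_y(\tilde v/\la)$. By (\ref{eq: hb}), the Laplace transforms of the positive measures
\[
\la^{-m}\sum_j\bigl(\vfi_j(x)\pm\vfi_j(\tilde x)\bigr)^2\delta_{\la_j^2/\la^2}
\]
converge to those of the corresponding half-space measures, which have no atoms. By the continuity theorem, the masses of $[0,1)$ and of $[0,1]$ converge to the same limit. The sum over $j\leq N$ lies between them, and polarization gives pointwise convergence of the kernels. By (a) all derivatives are locally bounded, so the Arzel\`a--Ascoli theorem finishes the proof.

(c) For $f\in V_N$ put $\tilde f(v)=\la^{-m/2}f(\Psi_y(v/\la))$, and define
\[
W=(\tau^{-1}\pa_{v'}\tilde f,\ \pa_\tau\tilde f)\ \text{ if }\ve=-1,\qquad W=(\pa_{v'}\tilde f,\ \tau^{-1}\pa_\tau\tilde f)\ \text{ if }\ve=1.
\]
The functions that we divide by $\tau$ vanish at $\tau=0$, and for such a function $\tau^{-1}h(\tau)=\int_0^1h'(s\tau)ds$. So $W$ is smooth up to the boundary. By (b), the covariance of $W$ and its derivatives converges uniformly on the segment $v'=0$, $0\leq\tau\leq T$.

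Applied to $u_\xi$ at $v'=0$, the components of $W$ are, up to nonzero constants,
\[
\eta_a\frac{\sin\zeta\tau}\tau,\ \ \zeta\cos\zeta\tau\quad(\ve=-1),\qquad\qquad\eta_a\cos\zeta\tau,\ \ \zeta\frac{\sin\zeta\tau}\tau\quad(\ve=1).
\]
For each $\tau\geq0$ these are $m$ linearly independent functions of $\xi$ on the unit ball. Hence the covariance of $W$ is uniformly positive definite on the segment for large $N$, which proves ampleness.

For $\tau>0$ the field $W$ is $d\tilde f$ multiplied by an invertible matrix, so the two have the same Kac--Rice density of zeros. Conditioning on $W=0$ can only decrease the covariance of the derivative of $W$, so this density is bounded. This gives $\rho_N=O(\la^m)$. The last claim follows from (b) and the continuity of $F$.
\end{proof}

Put $C(z)=(c\la^m)^{-1}\sum_{j\leq N}(j_\la\vfi_j(z))^{\otimes2}$, so that $\rho_N=c\la^m\Phi(C)$. The proof of the next lemma uses finite propagation speed in the manner of Seeley \cite{Se}.

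\begin{lemma}\label{lem: far}
Where $\la\sd\geq1$ we have $C=C^0+O((\la\sd)^{-1})$. Moreover, for every fixed even polynomial $Q$ with $Q(1)=0$,
\[
\frac1{c\la^m}\sum_{j\leq N}Q(\la_j/\la)\vfi_j(x)^2=m\int_0^1Q(r)r^{m-1}dr+O\bigl((\la\sd)^{-2}\bigr).
\]
\end{lemma}

\begin{proof}
Embed $M$ isometrically in a closed manifold $\tilde M$ of the same dimension. For the sums over $\la_j\leq\la$ on $\tilde M$, the two estimates hold with errors $O(\la^{-1})$ and $O(\la^{-2})$. The first is (\ref{eq: weyl}). The second follows from Lemma \ref{lem: riesz}, since $Q(1)=0$ gives
\[
\int_{[0,\la]}Q(s/\la)\,dR_x(s)=-\frac{Q'(1)}\la S_x(\la)+\frac1{\la^2}\int_0^\la Q''(s/\la)S_x(s)ds=O(\la^{m-2}).
\]
As $\sd$ is bounded, it suffices to compare $M$ with $\tilde M$.

Fix a linear functional $\ell$ of norm $1$ on $J_m$. Let
\[
\sigma=\sum_j\ell\bigl(j_\la\vfi_j(z)\bigr)^2(\delta_{\la_j}+\delta_{-\la_j}),
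\]
and let $\tilde\sigma$ be the corresponding measure for $\tilde M$. Both are tempered. Their Fourier transforms are obtained by applying $\ell\otimes\ell$ to the jets of the kernels of $2\cos(t\sqrt\Delta)$ at $(x,x)$. By finite propagation speed, these transforms agree for $|t|<\sd$.

By (\ref{eq: weyl}), and because $1/\sd$ lies between a positive constant and $\la$,
\begin{equation}
\tilde\sigma\bigl([s,s+1/\sd]\bigr)=O\bigl(\sd^{-1}\la^{m-1}(1+|s|/\la)^{m+3}\bigr),\qquad s\in\bR.
\label{eq: win}
\end{equation}
Choose a Schwartz function $h_0\geq0$ with $h_0\geq1$ on $[0,1]$ and with Fourier transform supported in $(-1,1)$. The function $u\mapsto h_0(\sd(u-s))$ has the same integral against $\sigma$ and $\tilde\sigma$. Hence (\ref{eq: win}) also holds for $\sigma$. In particular, the eigenfunctions with $\la_j=\la$ and $j>N$ are negligible in the first estimate, and they contribute nothing to the second.

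Now let $Q$ be any even polynomial, and let $h(s)=Q(s/\la)$ for $|s|\leq\la$ and $h(s)=0$ otherwise. Take a Schwartz function $\vartheta$ whose Fourier transform is supported in $(-1,1)$ and equals $1$ near $0$, and put $\vartheta_\sd(s)=\sd\,\vartheta(\sd s)$. Convolution with $\vartheta_\sd$ preserves polynomials. Thus, up to sign, $(h-h*\vartheta_\sd)(s)$ is the integral of $Q(u/\la)\vartheta_\sd(s-u)$ over the set $\{|u|>\la\}$ if $|s|\leq\la$, and over its complement if $|s|>\la$. On the domain of integration, $|s-u|$ is at least as large as both $\bigl||s|-\la\bigr|$ and $\bigl||u|-\la\bigr|$. It follows that for every $a>0$,
\[
(h-h*\vartheta_\sd)(s)=O\Bigl(\bigl(|Q(1)|+(\la\sd)^{-1}\bigr)\bigl(1+\sd\bigl||s|-\la\bigr|\bigr)^{-a}\Bigr).
\]
The function $h*\vartheta_\sd$ has the same integral against $\sigma$ and $\tilde\sigma$. Taking $a=m+5$ and summing (\ref{eq: win}) over intervals of length $1/\sd$, we obtain
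\[
\int h\,d(\sigma-\tilde\sigma)=O\Bigl(\bigl(|Q(1)|+(\la\sd)^{-1}\bigr)\la^{m-1}\sd^{-1}\Bigr).
\]
The choice $Q=1$, with $\ell$ arbitrary, gives the first estimate. The choice $Q(1)=0$, with $\ell(w)=w_0$, gives the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th: bdry}]
Fix $T$ so large that $C$ is close to $C^0$ wherever $\la\sd\geq T$. Then $V_N$ is ample there as well. Let $U_N=\sum_{j\leq N}U_{\vfi_j}$, as in Lemma \ref{lem: lin} with $\la$ as the scale, and set
\[
D_N(x):=\rho_N(x)-K\cE_N(x,x)+\la^{-2}\Delta U_N(x).
\]
We claim that
\begin{equation}
D_N=O\bigl(\la^m(1+\la\sd)^{-2}\bigr).
\label{eq: DN}
\end{equation}
Where $\la\sd\leq T$, this follows from Lemma \ref{lem: near}(a) and (c). Where $\la\sd\geq T$, Taylor's formula, the equality $L(C^0)=0$ and Lemmas \ref{lem: far} and \ref{lem: lin} give
\[
\begin{split}
\rho_N&=c\la^m\bigl(K+L(C)+O((\la\sd)^{-2})\bigr)\\
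&=Kc\la^m+K\sum_{j\leq N}P(\la_j/\la)\vfi_j^2-\la^{-2}\Delta U_N+O\bigl(\la^m(\la\sd)^{-2}\bigr).
\end{split}
\]
The polynomial $Q=P-1$ satisfies $Q(1)=0$ and $m\int_0^1Q(r)r^{m-1}dr=-1$. By Lemma \ref{lem: far}, the last sum is $\cE_N(x,x)-c\la^m+O(\la^m(\la\sd)^{-2})$. This proves (\ref{eq: DN}).

The function $U_N$ is the restriction to the diagonal of a differential expression in $\cE_N$. By Lemma \ref{lem: near}(b), $\la^{-m}U_N(\Psi_y(v/\la))$ converges with all derivatives, uniformly in $y$, to a function of the form
\[
U_\ve(\tau)=\text{const}+\int_{|\xi|\leq1}\Pi(\xi)\cos(2\zeta\tau)\,d\xi,
\]
where $\Pi$ is a polynomial. Thus $U_\ve'(0)=0$, and $U_\ve'(\tau)\to0$ as $\tau\to\infty$ by the Riemann--Lebesgue lemma. The first fact and the divergence theorem give $\la^{-2}\int_M\Delta U_N=o(\la^{m-1})$. Therefore
\[
\mu(V_N)-KN=\int_MD_N+o(\la^{m-1}).
\]
By (\ref{eq: DN}), the complement of a fixed collar of $\pa M$ contributes $O(\la^{m-2})$ to the integral. In the collar we substitute $\tau=\la\sd$. For $\tau>0$, Lemma \ref{lem: near} gives
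\[
\la^{-m}D_N\bigl(\Psi_y(0,\tau/\la)\bigr)\longrightarrow\rho_\ve(\tau)-KE_\ve(\tau)-U_\ve''(\tau).
\]
By (\ref{eq: DN}) and dominated convergence, this limit is integrable on $(0,\infty)$, and $\la^{1-m}\int_MD_N$ tends to $\vol(\pa M)$ times its integral. Since $\int_0^TU_\ve''=U_\ve'(T)\to0$, that integral is $b_\ve$.
\end{proof}

\begin{remark}
The boundary term does not vanish for all $I$. Take the flat cylinder $(\bR/2\pi\mathbb Z)\times[0,\pi]$ with the Dirichlet condition, and let $V_N$ consist of complete eigenspaces. A random $f\in V_N$ extends by odd reflection to a smooth function on a torus, which is almost surely Morse. Its critical points on the two boundary circles are the zeros of $\pa_\tau f$, and they are saddles. By Rice's formula their expected number per unit length is asymptotic to $\la/(\pi\sqrt6)$. The torus has Euler characteristic zero, so in the interior of the cylinder the extrema outnumber the saddles by half the number of these points. Hence, for $m=2$, the constants $b_{-1}$ for extrema and for saddles differ by $1/(2\pi\sqrt6)$.
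\end{remark}

\appendix

\section{A basic fact about geodesic loops}

The following lemma is known; see \cite[\S1.8]{SV}. We include a short proof.

\begin{lemma}\label{lem: loops}
If $M$ is closed and aperiodic, then almost every point of $M$ is non-self-focal.
\end{lemma}

\begin{proof}
Let $g^t$ be the geodesic flow on $S^*M$. By Fubini's theorem it suffices to show that almost every $(x,\xi)$ that generates a loop is periodic. Fix one loop, of length $t_0>0$, and a chart around its base point, and write $g^t(x,\xi)=(x',\xi')$ for nearby data. Some component of $x'-x$ has nonzero $t$-derivative, so its vanishing defines a smooth function $t=T(x,\xi)$. Every nearby loop has this length, and countably many such neighborhoods cover all loops. From now on $(x',\xi')$ is evaluated at $t=T$. We must show that $\xi'=\xi$ almost everywhere on $\mathcal Z=\{x'=x\}$.

A smooth function that vanishes on a measurable set has zero differential at almost every point of that set. Hence $dx'=dx$ almost everywhere on $\mathcal Z$. The flow preserves the canonical $1$-form, which equals $1$ on its generator, so $\xi'\cdot dx'=\xi\cdot dx+dT$ identically. Therefore the form $(\xi'-\xi)\cdot dx-dT$ vanishes almost everywhere on $\mathcal Z$, and so does its exterior derivative $\sum_ad(\xi_a'-\xi_a)\wedge dx_a$.

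Contracting with a vector $v\perp\xi$ tangent to the fiber $S_x^*M$, we get $d\xi'(v)=v$. Since $dx'(v)=0$ and $|\xi'|=1$, this vector is orthogonal to $\xi'$. Hence $\xi'=\pm\xi$. The minus sign would mean that the geodesic satisfies $x(T-t)=x(t)$, and its velocity would vanish at $T/2$.
\end{proof}

\section{An inequality for integrals over symmetric matrices}

The proof below uses Fyodorov's device \cite{Fy} of treating a scalar shift of a Gaussian matrix as an additional eigenvalue.

\begin{lemma}\label{lem: goe}
If $k=1$, $m\geq2$ and $I=\{0,\dotsc,m\}$, then $\gamma_1'\geq0$.
\end{lemma}

\begin{proof}
Since $G$ is homogeneous, we may compute $\gamma=\gamma_1$ and $\gamma'=\gamma_1'$ at $p=q=(m+2)/m$. There $X=y\one+Z$ has the law of $x_0\one-W$, where $x_0$ is standard normal and $W$ is independent of it, with density proportional to $e^{-\tr W^2/4}$. Let $\bE_*$ be the expectation for the probability law obtained by weighting with $|\det X|$. Differentiating the Gaussian densities of $y$ and $Z$, and using $\gamma+\gamma'=m/2$, we get
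\begin{equation}
\bE_*y^2=\frac{m+2}m(m+1-2\gamma'),\qquad\bE_*\tr Z^2=(m-1)(m+2)+4\gamma'.
\label{eq: star}
\end{equation}
Let $x_1,\dotsc,x_m$ be the eigenvalues of $W$ in random order. Under the weighted law, $(x_0,\dotsc,x_m)$ has density proportional to
\[
e^{-x_0^2/4}\cdot\prod_{a=0}^me^{-x_a^2/4}\prod_{0\leq a<b\leq m}|x_a-x_b|.
\]
Write $x_a=\bar x+z_a$ with $\sum_az_a=0$, and integrate out $\bar x$. The density of $(z_0,\dotsc,z_m)$ is a symmetric function multiplied by $\exp\bigl(-\frac{m+1}{4(m+2)}z_0^2\bigr)$. This factor is decreasing in $z_0^2$, so symmetrizing in $z_0$ and $z_a$ gives $\bE_*z_0^2\leq\bE_*z_a^2$. Hence $(m+1)\bE_*z_0^2\leq\bE_*\sum_az_a^2$.

Now $z_0=\frac m{m+1}y$ and $\sum_az_a^2=\tr Z^2+\frac m{m+1}y^2$. Therefore $\bE_*\tr Z^2\geq\frac{m(m-1)}{m+1}\bE_*y^2$. By (\ref{eq: star}), this says that $4\gamma'\geq-\frac{2(m-1)(m+2)}{m+1}\gamma'$, that is, $\gamma'\geq0$.
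\end{proof}

\end{document}
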